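# A One-Secant Proof of First-Order Convergence for Quadratic Envelope Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Demirci, Sabug, Fasel and Kerrigan for Quadratic Upper–Lower Envelope Search (QULES). The method's geometry condition supplies, for any prescribed direction, one sample that both detects that direction and lies within a fixed multiple of the trust-region radius. One application of the mean value theorem then proves stationarity. No Lyapunov function, modulus of continuity, or estimate for distant samples is needed. Under the original curvature assumption, every accumulation point is stationary for a continuously differentiable objective. With a compact initial lower level set, the gradient norm therefore tends to zero along the full sequence. The same secant gives the $\mathcal O(n^2\varepsilon^{-2})$ and $\mathcal O(n^3\varepsilon^{-2})$ evaluation bounds for QULES and its rotated variant QULES-R, with no loss in the constants.

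**Keywords:** derivative-free optimization, quadratic envelopes, refining subsequences, evaluation complexity

## 1 Introduction

A derivative-free method sees only function values, so its convergence proof must recover the gradient from the points it samples. Model-based trust-region analyses do this through the accuracy of a model on a whole ball [2]. Direct-search analyses select one polling direction that is well aligned with the negative gradient and apply the mean value theorem along it [5]. They often work at the limit of a refining subsequence, that is, a convergent subsequence of unsuccessful iterations with vanishing step sizes [1].

Demirci, Sabug, Fasel and Kerrigan [3] recently proposed QULES, which encloses the sampled values between two concentric quadratics and evaluates the objective at their center. Their main result [3, Theorem 2] is that $\|\nabla f(x_k)\|\to0$. It assumes a continuously differentiable objective, a compact initial lower level set, and bounded upper curvature on the iterations that reduce the radius. They also bound the evaluation complexity [3, Theorem 3] and extend both results to matrix envelopes [3, Corollary 1]. We know of no other proof of these results.

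The obstacle is that QULES can retain samples far outside its trust region. After proving radius decay with a Lyapunov function, the analysis in [3] controls a weighted directional derivative toward *every* sample. This takes a weighted rigidity inequality and a division of the samples at distance $\sqrt{\Delta_k}$, where $\Delta_k$ is the radius. Near samples are handled by two Taylor expansions and a modulus of continuity on an enlarged level set. Far samples are handled by a uniform gradient bound.

We select a single sample before estimating anything. The inequality that selects it also confines it to distance $\mathcal O(\Delta_k)$, so distant samples never enter the proof. The unweighted upper envelope and continuity of the gradient at one point are then enough.

The remaining ingredients are known, and we prove them where they are used. Lemma 1 adapts a direct-search argument of Kungurtsev, Rinaldi and Zeffiro [6, Theorem 3.1]; see also [4, Lemmas 2.4 and 2.5]. Its geometric sum appears in [3] as well, as do the pigeonhole step in Lemma 2 and the use of the upper envelope to bound function differences. The repair count in Lemma 3 is from [3], and the iteration count follows Vicente [7].

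**Contributions.**

- We show that the geometry condition localizes the sample it selects. This reduces the stationarity proof to one secant.
- We deduce that all accumulation points are stationary without assuming compactness. This contains [3, Theorem 2].
- From the same secant we derive an evaluation bound that implies [3, Theorem 3]. Both results hold for matrix envelopes.

## 2 Problem setting and notation

The aim is to minimize $f:\mathbb R^n\to\mathbb R$ from exact function values. Iteration $k$ has a radius $\Delta_k>0$, a finite sample set $X_k$, a reference point $\hat x_k\in X_k$, an incumbent $x_k\in X_k$, and a trial point $x_k^+$. As in [3], we have $|X_k|\le\bar m$ for a fixed $\bar m$, counting the points added by geometry repair. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

The parameters of the method are
$$
\Delta_0,\beta_{\min}>0,\quad \eta\in(0,1],\quad \theta_1,\theta_2,\kappa_\Delta\in(0,1),\quad \gamma>1,\quad \sigma_s\in(0,\tfrac12).
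$$
We abbreviate
$$
\theta:=\max\{\theta_1,\theta_2\},\qquad a:=\tfrac12\eta\beta_{\min}\kappa_\Delta^2,\qquad \nu:=\sigma_s/\sqrt{\bar m}.
$$

## 3 Envelope Search Algorithm

We recall the method of [3]. Each iteration begins with a reference point $\hat x_k$ that minimizes $f$ over the current samples.

**Algorithm 1** (QULES, iteration $k$).

1. *Geometry repair.* Write each sample as $\hat x_k+\Delta_kd$, and let $Z_k$ be the matrix with one column $d/(1+\|d\|^2)$ per sample. While the condition
$$
\min_{\|u\|=1}\|Z_k^\top u\|\ge\sigma_s \tag{1}
$$
fails, take a minimizing $u$, evaluate $f$ at $\hat x_k+\Delta_ku$, and add this point to $X_k$.

2. *Incumbent.* Let $x_k$ minimize $f$ over $X_k$, with ties resolved in favor of $\hat x_k$.

3. *Envelopes.* Find $x_k^+,c_k,\alpha_k,\beta_k$ with $\|x_k-x_k^+\|\le\Delta_k$, $0\le\alpha_k\le\beta_k$ and $\beta_k\ge\beta_{\min}$, such that
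$$
c_k+\tfrac{\alpha_k}2\|y-x_k^+\|^2\le f(y)\le c_k+\tfrac{\beta_k}2\|y-x_k^+\|^2\qquad(y\in X_k),
$$
with equality on the right at $y=x_k$.

4. *Radius.* Evaluate $f(x_k^+)$, and accept the trial if $f(x_k^+)\le f(x_k)-\eta\frac{\beta_k}2\|x_k-x_k^+\|^2$. Set
$$
\Delta_{k+1}=\begin{cases}
\gamma\Delta_k&\text{if accepted and }\|x_k-x_k^+\|\ge\kappa_\Delta\Delta_k,\\
\theta_1\Delta_k&\text{if accepted and }\|x_k-x_k^+\|<\kappa_\Delta\Delta_k,\\
\theta_2\Delta_k&\text{otherwise.}
\end{cases}
$$

5. *Samples.* Add $x_k^+$ to the sample set and prune it. The next reference point $\hat x_{k+1}$ is a best retained sample. It satisfies $f(\hat x_{k+1})\le f(x_k)$, and it equals $x_k^+$ if the trial was accepted.

Step 3 is always feasible: take $x_k^+=x_k$, $c_k=f(x_k)$, $\alpha_k=0$ and $\beta_k$ large. The method in [3] also seeks a small gap $\beta_k-\alpha_k$ and specifies which points to prune. Our proofs apply however these choices are made. From now on, $X_k$ and $Z_k$ refer to the repaired sample set.

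Call iteration $k$ an *expansion* if $\Delta_{k+1}=\gamma\Delta_k$, and a *contraction* otherwise. We record three immediate properties.

The incumbent is either $\hat x_k$ or a better repair point, so
$$
\|x_k-\hat x_k\|\le\Delta_k,\qquad f(x_{k+1})\le f(\hat x_{k+1})\le f(x_k). \tag{2}
$$
The equality in Step 3 gives $c_k\le f(x_k)$, so
$$
f(x_k)\le f(y)\le f(x_k)+\tfrac{\beta_k}2\|y-x_k^+\|^2\qquad(y\in X_k). \tag{3}
$$
On an expansion $\hat x_{k+1}=x_k^+$, so Step 4 and (2) give
$$
f(x_k)-f(x_{k+1})\ge a\Delta_k^2,\qquad \|x_{k+1}-x_k\|\le\Delta_k+\Delta_{k+1}\le2\Delta_{k+1}. \tag{4}
$$

## 4 Theoretical analysis

We begin by reducing the problem to contractions. We then select the secant, prove stationarity, and count evaluations. The curvature hypothesis is that of [3].

**Assumption 1.** For some finite $\beta_{\max}>0$, every contraction has $\beta_k\le\beta_{\max}$.

### 4.1 Reduction to contractions

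**Lemma 1.** *If the values $f(x_k)$ are bounded below, then $\Delta_k\to0$, and every accumulation point of $(x_k)$ is the limit of $x_k$ along a subsequence of contractions.*

*Proof.* By (2) and (4), every iteration satisfies
$$
\Delta_{k+1}\le\max\Bigl\{\theta\Delta_k,\ \gamma\sqrt{(f(x_k)-f(x_{k+1}))/a}\Bigr\}.
$$
Since $f(x_k)$ converges, the second term is at most any given $\delta>0$ from some index $K$ on. Then $\Delta_k\le\max\{\theta^{k-K}\Delta_K,\delta\}$ for $k\ge K$. Hence $\Delta_k\to0$.

In particular, for each $k$ there is a first contraction $\ell\ge k$. Iterations $k,\dots,\ell-1$ are expansions, so (4) gives
$$
\|x_\ell-x_k\|\le2\Delta_\ell(1+\gamma^{-1}+\gamma^{-2}+\cdots)\longrightarrow0\qquad(k\to\infty).
$$
Replacing each index $k$ of a convergent subsequence by its $\ell$ therefore preserves the limit. ∎

### 4.2 One secant suffices

The next lemma holds for any function $f$. Its key point is that the first inequality in (5) forces the second.

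**Lemma 2.** *For every $k$ and every $g\in\mathbb R^n$, there is a sample $y=\hat x_k+\Delta_kd\in X_k$ such that*
$$
|g^\top d|\ge\nu\|g\|(1+\|d\|^2),\qquad \|d\|\le1/\nu, \tag{5}
$$
*and*
$$
|f(y)-f(\hat x_k)|\le\tfrac{\beta_k}2(\|d\|+2)^2\Delta_k^2. \tag{6}
$$

*Proof.* If $g=0$, take $d=0$. Otherwise, the vector $Z_k^\top g$ has at most $\bar m$ entries and, by (1), norm at least $\sigma_s\|g\|$. Some entry thus has absolute value at least $\nu\|g\|$, which is the first inequality in (5). By Cauchy–Schwarz it implies $\|d\|\ge\nu\|d\|^2$, which gives the second.

Since $\|\hat x_k-x_k^+\|\le2\Delta_k$, both $y$ and $\hat x_k$ are within $(\|d\|+2)\Delta_k$ of $x_k^+$. By (3), their values lie in one interval of length $\frac{\beta_k}2(\|d\|+2)^2\Delta_k^2$. This proves (6). ∎

We apply the lemma to the gradient at an accumulation point.

**Theorem 1.** *Let $f$ be continuously differentiable and let Assumption 1 hold. Then every accumulation point of the iterates of Algorithm 1 is stationary. If, in addition, $\{x:f(x)\le f(x_0)\}$ is compact, then*
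$$
\|\nabla f(x_k)\|\to0.
$$

*Proof.* Let $x_\star$ be an accumulation point and put $g=\nabla f(x_\star)$. Monotonicity and continuity give $f(x_k)\ge f(x_\star)$ for all $k$. By Lemma 1, $\Delta_k\to0$ and $x_k\to x_\star$ along a subsequence of contractions.

For $k$ in this subsequence, let $d_k$ be given by Lemma 2. The mean value theorem provides a point $\xi_k$ with
$$
f(\hat x_k+\Delta_kd_k)-f(\hat x_k)=\Delta_k\nabla f(\xi_k)^\top d_k,\qquad \|\xi_k-\hat x_k\|\le\Delta_k/\nu.
$$
By (2), $\xi_k\to x_\star$. Now (5) and (6) yield
$$
\nu\|g\|\le|g^\top d_k|\le\frac{\beta_{\max}}2\Bigl(\frac1\nu+2\Bigr)^2\Delta_k+\frac1\nu\|g-\nabla f(\xi_k)\|\longrightarrow0.
$$
Hence $g=0$.

All iterates lie in the initial lower level set. If that set is compact, a subsequence with $\|\nabla f(x_k)\|\ge\varepsilon>0$ would have a nonstationary accumulation point. So no such subsequence exists. ∎

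This completes the proof of the main theorem. Stationarity of $x_\star$ used the regularity of $f$ only in a neighborhood of $x_\star$. Assumption 1 was used only to ensure that $\beta_k\Delta_k\to0$ along contractions, so the proof also covers this weaker hypothesis, which is noted in [3].

### 4.3 Evaluation complexity

For a quantitative result we need the cost of an iteration and a bound on the gradient in terms of the radius.

**Lemma 3.** *Step 1 uses at most $n$ evaluations.*

*Proof.* The vector $u$ in Step 1 is an eigenvector of $Z_kZ_k^\top$ with eigenvalue below $\sigma_s^2<1/4$. In particular, $u/2$ is not already a column of $Z_k$. Appending it adds $uu^\top/4$ to $Z_kZ_k^\top$. This lifts that eigenvalue above $\sigma_s^2$ and leaves the other $n-1$ unchanged, so it can happen at most $n$ times. ∎

**Lemma 4.** *If $\nabla f$ is $L$-Lipschitz on each segment $[x_k,y]$ with $y\in X_k$, then*
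$$
\|\nabla f(x_k)\|\le\frac{5\beta_k+3L}{2\nu}\,\Delta_k.
$$

*Proof.* Apply Lemma 2 with $g=\nabla f(x_k)$, and put $t=\|d\|$. The points $y$ and $\hat x_k$ are within $(t+1)\Delta_k$ and $\Delta_k$ of $x_k$, respectively. Subtracting their Taylor expansions about $x_k$ and using (5) and (6), we obtain
$$
\nu\|g\|(1+t^2)\le|g^\top d|\le\frac{\Delta_k}2\Bigl[\beta_k(t+2)^2+L\bigl((t+1)^2+1\bigr)\Bigr].
$$
The claim follows from $(t+2)^2\le5(1+t^2)$ and $(t+1)^2+1\le3(1+t^2)$. ∎

It remains to count expansions and contractions. Let $N_f^{(0)}$ be the number of evaluations made up to the selection of $x_0$.

**Theorem 2.** *Let Assumption 1 hold. For all $k$, suppose that the Lipschitz hypothesis of Lemma 4 holds and that $f(x_k)\ge f_{\min}>-\infty$. Given $\varepsilon>0$, set*
$$
F:=f(x_0)-f_{\min},\qquad M_\star:=\frac{5\beta_{\max}+3L}{2\nu},\qquad \delta:=\min\Bigl\{\Delta_0,\frac{\min\{\theta_1,\theta_2\}\,\varepsilon}{M_\star}\Bigr\}.
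$$
*Then Algorithm 1 reaches an iterate with $\|\nabla f(x_k)\|\le\varepsilon$ within $N_f^{(0)}+(n+1)N_\varepsilon$ evaluations, where*
$$
N_\varepsilon:=\Bigl(1+\frac{\log\gamma}{\log(1/\theta)}\Bigr)\frac{F}{a\delta^2}+\frac{\log(\Delta_0/\delta)}{\log(1/\theta)}. \tag{7}
$$

*Proof.* Suppose that $\|\nabla f(x_k)\|>\varepsilon$ for all $k<N$. By Lemma 4, any contraction among these iterations has $\Delta_k>\varepsilon/M_\star$. By induction, $\Delta_k\ge\delta$ for all $k\le N$.

If $E$ of these $N$ iterations are expansions, then (4) and the radius update give
$$
Ea\delta^2\le F,\qquad \delta\le\Delta_N\le\gamma^E\theta^{N-E}\Delta_0.
$$
Taking logarithms in the second relation and inserting the first gives $N\le N_\varepsilon$. By Lemma 3, each passage from $x_k$ to $x_{k+1}$ costs at most $n+1$ evaluations. ∎

We check that (7) implies the bound of [3, Theorem 3] with its exact constants. That bound involves $M=(5\beta_{\max}+\frac32L)/\nu\ge M_\star$, an arbitrary $\omega\in(0,a/(\gamma^2-1))$, and
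$$
\mu=\min\{\omega(1-\theta^2),\ a-\omega(\gamma^2-1)\}.
$$
The inequality $\log s\le s-1$ gives $\mu\le2\omega\log(1/\theta)$ and $\mu+2\omega\log\gamma\le a$. Consequently,
$$
\mu N_\varepsilon\le(\mu+2\omega\log\gamma)\frac F{a\delta^2}+\omega\log\frac{\Delta_0^2}{\delta^2}\le\frac{F+\omega\Delta_0^2}{\delta^2}.
$$
The number of evaluations is therefore at most
$$
N_f^{(0)}+(n+1)\,\frac{f(x_0)+\omega\Delta_0^2-f_{\min}}{\mu}\,\max\Bigl\{\frac1{\Delta_0^2},\frac{M^2}{\min\{\theta_1,\theta_2\}^2\varepsilon^2}\Bigr\},
$$
which is the bound in [3].

Suppose now that $F$, $L$, $\beta_{\max}$ and the parameters listed in Sect. 2 do not depend on $n$, and that $N_f^{(0)}=\mathcal O(n)$. Then $M_\star^2=\mathcal O(\bar m)$, and the cost is $\mathcal O(n\bar m\varepsilon^{-2})$ for $\varepsilon\le1$. This is $\mathcal O(n^2\varepsilon^{-2})$ when $\bar m=\mathcal O(n)$, and $\mathcal O(n^3\varepsilon^{-2})$ when $\bar m=\mathcal O(n^2)$.

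### 4.4 Extension to matrix envelopes

The envelopes entered the proofs only through (3) and (4), so they need not be isotropic.

**Corollary 1.** *In Steps 3 and 4, replace the quadratic forms $\alpha_k\|s\|^2$ and $\beta_k\|s\|^2$ by $s^\top A_ks$ and $s^\top B_ks$. Here $A_k$ and $B_k$ are symmetric, with $0\preceq A_k\preceq B_k$ and $B_k\succeq\beta_{\min}I$. Then all the results above hold with $\beta_k:=\|B_k\|$ and unchanged constants.*

*Proof.* We have $\beta_{\min}\|s\|^2\le s^\top B_ks\le\|B_k\|\,\|s\|^2$. The left inequality gives $c_k\le f(x_k)$ and (4), and the right one then gives (3). Properties (1) and (2) and the repair procedure are unaffected. ∎

This covers diagonal envelopes in any sequence of orthogonal frames, and hence QULES-R.

## 5 Conclusions

The geometry condition of QULES provides alignment and locality in a single inequality. It selects a secant of length $\mathcal O(\Delta_k)$ that detects the gradient. On contractions, the upper envelope limits the change in $f$ across this secant to $\mathcal O(\Delta_k^2)$. These two facts allow the elementary arguments of direct search to prove the stationarity and complexity theorems of [3] in full, for both scalar and matrix envelopes. As in [3], the curvature bound on contractions is a hypothesis that the algorithm does not enforce.
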